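# Nearly optimal codebooks of every length over every alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed alphabet, the known nearly optimal codebooks of close to quadratic size have lengths tied to the powers of a prime. We remove this restriction. For every prime $p$ and every $\varepsilon>0$, each large length $K$ admits a codebook over the $p$-th roots of unity with at least $c(p,\varepsilon)K^2$ codewords and maximum cross-correlation amplitude at most $(1+\varepsilon)/\sqrt K$. For $p=2$, these are approximate Kerdock codes of every length. We also show that the Welch bound is asymptotically attained, over each of these alphabets, whenever $N/K$ is bounded away from $1$ and $N=o(K^2)$. For linear codes the condition $N=o(K^2)$ cannot be relaxed. The proof constructs partial functions of arbitrary size with flat spectra and combines them with quadratic character sums over finite fields and Galois rings.

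## 1. Introduction

Signal design for CDMA systems and compressed sensing calls for many unit vectors with small inner products. An $(N,K)$ *codebook* is a set $\mathcal C$ of $N$ unit vectors in $\mathbb C^K$, and its quality is measured by
$$I_{\max}(\mathcal C)=\max\{|\mathbf c\,\mathbf c'^H|:\mathbf c,\mathbf c'\in\mathcal C,\ \mathbf c\ne\mathbf c'\}.$$
We call $\mathcal C$ *$p$-ary* if every entry is $K^{-1/2}$ times a $p$-th root of unity. Binary codebooks are real. Every nontrivial group of roots of unity has a subgroup of prime order, so it suffices to treat primes $p$.

Two lower bounds govern the problem.

**Lemma 1.1** (Welch bound [19]). *If $N>K$, then*
$$I_{\max}(\mathcal C)\ge I_W:=\sqrt{\frac{N-K}{(N-1)K}}.$$

**Lemma 1.2** (Levenshtein bound [13]). *A real codebook with $N>K(K+1)/2$ and a complex codebook with $N>K^2$ satisfy, respectively,*
$$I_{\max}(\mathcal C)^2\ge\frac{3N-K^2-2K}{(N-K)(K+2)},\qquad I_{\max}(\mathcal C)^2\ge\frac{2N-K^2-K}{(N-K)(K+1)}.$$

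We use the terminology of Heng [9].

**Definition 1.3.** A sequence of codebooks with $N\to\infty$ is *nearly optimal* with respect to the Welch bound if $I_{\max}/I_W\to1$.

By Lemma 1.2, this forces $N\le(1+o(1))K^2$, and $N\le(\frac12+o(1))K^2$ in the real case. Work in this area seeks both flexible parameters and small alphabets. The results closest to ours are the following.

- Kerdock codes [11, 2] give binary codebooks with $N=K^2/2$ and $I_{\max}=K^{-1/2}$ when $K$ is a power of $4$.
- For odd $p$, planar functions [4] give $p$-ary codebooks with $N=K^2$ and $I_{\max}=K^{-1/2}$ when $K$ is a power of $p$.
- Steiner systems give codebooks that meet the Welch bound [5], some of which can be made binary [10]. Their size is $O(K^{3/2})$.
- Heng [9] obtained many nearly optimal families from generalized Jacobi sums over extensions of $\mathbb F_q$. The ratio tends to $1$ as $q\to\infty$, so the alphabet grows. That paper closes by suggesting Galois rings as a next step.
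- Further special families were recently derived from vectorial dual-bent functions [18].

Our aim is to obtain arbitrary subquadratic parameters and the smallest alphabet at once.

**Theorem 1.4.** *For every prime $p$ and every $\varepsilon>0$ there is $c>0$ with the following property. For all positive integers $N,K$ with*
$$(1+\varepsilon)K\le N\le cK^2,$$
*there is a $p$-ary $(N,K)$ codebook with $I_{\max}\le(1+\varepsilon)I_W$.*

The main case is that of quadratic size (Theorem 4.2). There our codebooks come from linear codes over $\mathbb F_p$ for odd $p$, and over $\mathbb Z_4$ for $p=2$.

We use several ideas from earlier work. Unions of parabolas with cancelling quadratic characters occur in [16, 3]. Unions of cosets of the Teichmüller group occur in [20], and the $\mathbb Z_4$ description of Kerdock codes is in [8]. Section 3 builds on the Maiorana–McFarland construction of bent functions. Its main theorem is a relative of Schmidt's asymptotically bent functions [17] and of the recent flat Littlewood polynomials [21], although neither result is used. We claim no priority for the device of packing different harmonics into disjoint sets of frequencies. The new steps are a self-improving inequality that gives flat spectra of every size, and the transfer of these spectra to codes of quadratic size.

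## 2. Mathematical foundations

Throughout, $p$ is a fixed prime, $\mathrm i=\sqrt{-1}$ and $\zeta=e^{2\pi\mathrm i/p}$.

### 2.1. Characters over finite fields

Let $q=p^m$, let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_p$, and put $\psi(x)=\zeta^{\operatorname{Tr}(x)}$. For odd $q$, let $\eta$ be the quadratic character, with $\eta(0)=0$.

**Lemma 2.1** ([14, Chapter 5]).

1. *If $q$ is odd and $a\ne0$, then $\sum_x\psi(ax^2+bx)=G\,\eta(a)\,\psi(-b^2/(4a))$, where $G$ depends only on $q$ and $|G|=\sqrt q$.*
2. *If $f\in\mathbb F_q[X]$ has positive degree prime to $p$, then $|\sum_x\psi(f(x))|\le(\deg f-1)\sqrt q$.*
3. *Let $q$ be odd and large in terms of $n$. For distinct $v_1,\dots,v_n\in\mathbb F_q$ and signs $w_1,\dots,w_n$, some $j_0\in\mathbb F_q$ has $\eta(j_0+v_s)=w_s$ for all $s$.*

Part 3 holds because Weil's bound for multiplicative characters gives $\sum_j\prod_s(1+w_s\eta(j+v_s))=q+O_n(\sqrt q)$.

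We expand a function $F:\mathbb F_p^k\to\mathbb C$ as $F(z)=\sum_u\widehat F(u)\zeta^{u\cdot z}$. Thus $\widehat F(0)$ is the mean of $F$, and $\sum_u|\widehat F(u)|^2$ is the mean of $|F|^2$. A *line* always means a one-dimensional subspace.

**Lemma 2.2.** *Let $0<\alpha_0<1$ and $\tau>0$. For some $k$ there is $F:\mathbb F_p^k\to\{0,1\}$, invariant under multiplication by $\mathbb F_p^*$, with $|\widehat F(0)-\alpha_0|\le\tau$ and $|\widehat F(u)|\le\tau$ for all $u\ne0$.*

*Proof.* Put $F(0)=0$. Independently for each line, let $F=1$ on its nonzero points with probability $\alpha_0$, and $F=0$ there otherwise. Each $\widehat F(u)$ is a sum of fewer than $p^k$ independent real terms of absolute value at most $p^{1-k}$. Its expectation is within $p^{-k}$ of the corresponding coefficient of the constant function $\alpha_0$. Hoeffding's inequality and a union bound over $u$ finish the proof for large $k$. ∎

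### 2.2. Galois rings

The basic facts here can be found in [8]. Let $q=2^m$ and $\mathcal R=\mathrm{GR}(4,m)$, a free $\mathbb Z_4$-module of rank $m$. Write $[x]$ for the Teichmüller lift of $x\in\mathbb F_q$ and $T:\mathcal R\to\mathbb Z_4$ for the trace. Every nonunit has the form $2[b]$, and every unit has the form $[a](1+2[\beta])$ with $a\ne0$. Moreover,
$$[x][y]=[xy],\qquad [x]+[y]=[x+y]+2[\sqrt{xy}],\qquad T([x])\equiv\operatorname{Tr}(x)\pmod 2.$$
Hence $Q(x)=T([x])$ satisfies
$$Q(x+y)=Q(x)+Q(y)+2\operatorname{Tr}(xy).\tag{2.1}$$

**Lemma 2.3.** *Let $m$ be odd.*

1. *There is a number $S=\sqrt{q/2}\,(\pm1\pm\mathrm i)$ such that, for all $a\ne0$ and $\beta$ in $\mathbb F_q$,*
$$\sum_{x\in\mathbb F_q}\mathrm i^{T([a](1+2[\beta])[x])}=S\,\mathrm i^{-Q(\beta)}.$$
2. *If $m\ge2L+3$, there is an $\mathbb F_2$-linear injection $\iota:\mathbb F_2^L\times\mathbb F_2^L\to\mathbb F_q$ with $Q(\iota(x,y))=2\,x\cdot y$.*

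*Proof.* Put $S=\sum_x\mathrm i^{Q(x)}$. The sum in part 1 equals $\sum_x\mathrm i^{Q(x)+2\operatorname{Tr}(\beta x)}$, which is $S\,\mathrm i^{-Q(\beta)}$ by (2.1). Parseval's identity gives $|S|^2=2^m$. Since $S\in\mathbb Z[\mathrm i]$, it is a unit times $(1+\mathrm i)^m$.

On $\ker\operatorname{Tr}$, the function $Q/2$ is a binary quadratic form with polar form $\operatorname{Tr}(xy)$. It is nondegenerate because $\operatorname{Tr}(1)=1$. It therefore contains an orthogonal sum of $(m-3)/2$ hyperbolic planes, which proves part 2. ∎

**Lemma 2.4** ([12]). *If $f\in\mathcal R[X]$ is nonzero and involves only odd powers of $X$, then $|\sum_{x\in\mathbb F_q}\mathrm i^{T(f([x]))}|\le(2\deg f-1)\sqrt q$.*

### 2.3. Packings

The theorem of Pippenger and Spencer [15] contains the following statement. Given $r\ge2$ and $\delta>0$, there is $\gamma>0$ such that every $r$-uniform $\Delta$-regular hypergraph on sufficiently many vertices, with all codegrees at most $\gamma\Delta$, has chromatic index at most $(1+\delta)\Delta$.

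**Lemma 2.5.** *Fix $r\ge1$ and $\delta>0$. Let a group act $2$-transitively on a finite set $\Omega$, and let $B\subseteq\Omega$ have size $r$. If $|\Omega|$ is large in terms of $r$ and $\delta$, then some pairwise disjoint images of $B$ cover at least $(1-\delta)|\Omega|$ points.*

*Proof.* The case $r=1$ is clear. Otherwise the images of $B$ form a regular hypergraph of some degree $\Delta$, with all codegrees equal to $\Delta(r-1)/(|\Omega|-1)$. It has $|\Omega|\Delta/r$ edges. Take a largest colour class in the colouring given above. ∎

We use this for $\mathrm{GL}_L(\mathbb F_p)$ acting on the lines of $\mathbb F_p^L$, and for the affine group acting on its points.

## 3. Flat partial functions and related character sums

**Definition 3.1.** A *partial function* is a pair $(U,t)$, where $U$ is a nonempty subset of a finite $\mathbb F_p$-vector space $V$ and $t:U\to\mathbb F_p$. Its *height* is
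$$\max_{j,b}\Big|\sum_{u\in U}\zeta^{jt(u)+b(u)}\Big|,$$
where $j\in\mathbb F_p^*$ and $b$ runs over the affine functions $V\to\mathbb F_p$. For real $H\ge1$, let $M(H)$ be the largest $|U|$ among partial functions of height at most $H$, in spaces of any dimension.

Parseval's identity gives $1\le M(H)\le H^2$. Taking the direct sum with the function $xy$ on $\mathbb F_p^2$ gives
$$M(pH)\ge p^2M(H).\tag{3.1}$$
So $M(H)=H^2$ when $H$ is a power of $p$. We shall prove that $M(H)\sim H^2$ for all $H$.

The tool is a construction that multiplies each Fourier coefficient of a given function by a factor of our choice. Its data are:

- a group $\Gamma$, equal to $\{1\}$ or $\mathbb F_p^*$;
- a nonempty set $\Lambda\subseteq\mathbb F_p^k$ of nonzero, pairwise nonproportional vectors;
- for each $\lambda\in\Lambda$, a partial function $(U_\lambda,t_\lambda)$ of height $h_\lambda$ in a space $V_\lambda$, and a vector $v_\lambda\in\mathbb F_p^k$ with $\lambda\cdot v_\lambda=1$.

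Put
$$V=\bigoplus_{\lambda}V_\lambda,\qquad X=\prod_\lambda U_\lambda\subseteq V,\qquad \sigma=\sum_\lambda\frac1{|U_\lambda|},\qquad t(x)=\sum_\lambda t_\lambda(x_\lambda)v_\lambda.$$

**Lemma 3.2.** *Let $\delta>0$. For every sufficiently large $L$, there are a finite set $I$ and injective linear maps $\ell_{s,x}:\mathbb F_p^k\to\mathbb F_p^L$ $(s\in I,\ x\in X)$, depending affinely on $x$, with the following properties.*

1. $|I||X|\ge(1-\delta)p^L/(|\Gamma|\sigma)$.
2. *For $\gamma,\gamma'\in\Gamma$ and $\lambda,\lambda'\in\Lambda$, we have $\ell_{s,x}(\gamma\lambda)=\ell_{s',x'}(\gamma'\lambda')$ if and only if $(s,\gamma,\lambda)=(s',\gamma',\lambda')$ and $x_\mu=x'_\mu$ for all $\mu\ne\lambda$.*
3. *For $y\in\mathbb F_p^L$, define $z=z(s,x,y)\in\mathbb F_p^k$ by*
$$u\cdot z=\ell_{s,x}(u)\cdot y+u\cdot t(x)\qquad(u\in\mathbb F_p^k).$$
*For fixed $(s,x)$, the map $y\mapsto z$ takes all values equally often. If $\widehat F$ is supported in $j\Gamma\Lambda$ for some $j\in\mathbb F_p^*$, then*
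$$\Big|\sum_{s\in I'}\sum_{x\in X}\sum_{y\in\mathbb F_p^L}F(z(s,x,y))\,\zeta^{b_s(x)-\xi\cdot y}\Big|\le p^L\max_{\gamma\in\Gamma,\,\lambda\in\Lambda}|\widehat F(j\gamma\lambda)|\,h_\lambda\tag{3.2}$$
*for all $I'\subseteq I$, all $\xi\in\mathbb F_p^L$ and all affine functions $b_s$ on $V$.*

*Proof.* Define
$$W=\mathbb F_p^k\oplus\bigoplus_{\mu\in\Lambda}\big((\mathbb F_p^k/\mathbb F_p\mu)\otimes V_\mu\big),\qquad \ell_x(u)=\Big(u,\big((u\bmod\mu)\otimes x_\mu\big)_{\mu\in\Lambda}\Big).$$
The map $\ell_x:\mathbb F_p^k\to W$ is linear and injective, and it depends affinely on $x$. For $\lambda\in\Lambda$, the class $\lambda\bmod\mu$ vanishes exactly when $\mu=\lambda$. Hence $\ell_x(\lambda)$ determines, and is determined by, $\lambda$ and the coordinates $x_\mu$ with $\mu\ne\lambda$. It follows that
$$B=\{\ell_x(\lambda):x\in X,\ \lambda\in\Lambda\}$$
has $\sigma|X|$ elements. Their first components show that they are nonzero and pairwise nonproportional.

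For large $L$, Lemma 2.5 gives linear injections $\phi_1,\dots,\phi_n:W\to\mathbb F_p^L$ such that the vectors $\phi_r(w)$, for $1\le r\le n$ and $w\in B$, span distinct lines, and $n|B|\ge(1-\delta)p^L/(p-1)$. Let $I$ consist of the pairs $s=(r,\kappa)$, where $\kappa$ runs over representatives of $\mathbb F_p^*/\Gamma$. Put $\ell_{s,x}=\kappa\,\phi_r\circ\ell_x$. Then $|I|=n(p-1)/|\Gamma|$, which gives part 1.

Suppose $\gamma\kappa\,\phi_r(w)=\gamma'\kappa'\phi_{r'}(w')$ with $w,w'\in B$. Comparing lines gives $r=r'$ and $w=w'$. Then $\gamma\kappa=\gamma'\kappa'$, so $\kappa=\kappa'$ and $\gamma=\gamma'$. This gives part 2.

Since $\ell_{s,x}$ is injective, $y\mapsto z$ is an affine surjection. Expanding $F$ and summing over $y$ turns the sum in (3.2) into
$$p^L\sum\widehat F(j\gamma\lambda)\,\zeta^{j\gamma\lambda\cdot t(x)+b_s(x)},$$
taken over the $(s,x,\gamma,\lambda)$ with $s\in I'$ and $\ell_{s,x}(\gamma\lambda)=j^{-1}\xi$. Suppose that this sum is nonempty. By part 2, only $x_\lambda$ varies in it, and it runs over all of $U_\lambda$. The exponent is then $j\gamma\,t_\lambda(x_\lambda)$ plus an affine function of $x_\lambda$. The definition of $h_\lambda$ gives (3.2). ∎

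**Theorem 3.3.** *As $H\to\infty$ through the real numbers, $M(H)/H^2\to1$.*

*Proof.* By (3.1), for each $H>0$ the limit
$$E(H)=\lim_{n\to\infty}\frac{M(p^nH)}{(p^nH)^2}$$
is that of a nondecreasing sequence. We have $0<E(H)\le1$, $E(pH)=E(H)$ and $E(1)=1$.

Define $g:\mathbb F_p^4\to\mathbb F_p$ by $g(z)=z_0+z_1$ if $z_2=z_3=0$, and $g(z)=z_0$ otherwise. For $j\in\mathbb F_p^*$,
$$\zeta^{jg(z)}=\zeta^{jz_0}\Big(1+(\zeta^{jz_1}-1)\,p^{-2}\sum_{u_2,u_3}\zeta^{j(u_2z_2+u_3z_3)}\Big)=\sum_{\lambda\in\Lambda}a_\lambda\zeta^{j\lambda\cdot z},$$
where $\Lambda=\{1\}\times\{0,1\}\times\mathbb F_p^2$. The coefficients do not depend on $j$. One of them is $a:=1-p^{-2}$, all the others are $\pm p^{-2}$, and $\sum a_\lambda^2=1$.

Let $H\ge1$. Choose $(U_\lambda,t_\lambda)$ of height at most $H/|a_\lambda|$ and size $M(H/|a_\lambda|)$, and apply Lemma 3.2 with $\Gamma=\{1\}$. Identify $I$ with a subset of some $\mathbb F_p$-space. Then $g(z(s,x,y))$ is a partial function on $I\times X\times\mathbb F_p^L$. By (3.2) its height is at most $p^LH$, and its size is at least $(1-\delta)p^{2L}/\sigma$. Thus $E(H)\ge(1-\delta)/(H^2\sigma)$ for every $\delta>0$, that is,
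$$\frac1{E(H)}\le\sum_\lambda a_\lambda^2\,\frac{(H/|a_\lambda|)^2}{M(H/|a_\lambda|)}.$$

Replace $H$ by $p^nH$ and let $n\to\infty$. Since $E(p^2H)=E(H)$, we obtain
$$\frac1{E(H)}\le\frac{a^2}{E(H/a)}+\frac{1-a^2}{E(H)}\qquad(H>0).$$
Hence $E(H)\ge E(H/a)$, and so $E(a^r)=1$ for all integers $r\ge0$.

The number $\log_pa$ is irrational, because $p^2-1$ exceeds $1$ and is prime to $p$. Given $\delta>0$, there are therefore finitely many values of $r$ such that the numbers $a^rp^n$ meet every interval $[(1-\delta)H,H]$. For these $r$ and all large $n$, we have $M(a^rp^n)\ge(1-\delta)(a^rp^n)^2$. As $M$ is nondecreasing, $M(H)\ge(1-\delta)^3H^2$ for all large $H$. ∎

Section 4 needs flat sums with coefficients $\pm1$. In characteristic two these signs are dictated by a quadratic form, and only the support may be chosen.

**Theorem 3.4.** *Let $\delta>0$. For every sufficiently large $H$, there are a finite $\mathbb F_p$-space $Y$, a set $J\subseteq Y$ and signs $w:J\to\{\pm1\}$ such that $(1-\delta)H^2\le|J|\le H^2$ and*
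$$\Big|\sum_{v\in J}w(v)\zeta^{b(v)}\Big|\le H\quad\text{for every linear form }b\text{ on }Y.\tag{3.3}$$
*If $p=2$, one can take $Y=\mathbb F_2^L\times\mathbb F_2^L$ for some $L$, and $w(x,y)=(-1)^{x\cdot y}$.*

*Proof.* The upper bound on $|J|$ follows from (3.3) by Parseval's identity. It suffices to prove the lower bound with $(1-\delta)^4$ in place of $1-\delta$. By Theorem 3.3, fix $H_0$ with $M(H')\ge(1-\delta)H'^2$ for all $H'\ge H_0$.

*Case 1: $p$ is odd.* Fix $L$ with $p^{-L}\le\delta$. Let $P$ contain one nonzero vector from each line of $\mathbb F_p^L$. Take $(U,t)$ of height at most $Hp^{1/2-L}$ and size at least $(1-\delta)H^2p^{1-2L}$. With $\eta$ the quadratic character of $\mathbb F_p$, put
$$w(e,u,y)=\eta(e\cdot y+t(u))\qquad(e\in P,\ u\in U,\ y\in\mathbb F_p^L),$$
and let $J$ be the support of $w$. Then $|J|=(1-p^{-L})p^{2L-1}|U|\ge(1-\delta)^2H^2$.

Write the linear form as $b'(e)+b''(u)-\xi\cdot y$. The sum in (3.3) equals
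$$p^L\sum_{j\ne0}\widehat\eta(j)\sum_{e\in P,\ je=\xi}\zeta^{b'(e)}\sum_{u\in U}\zeta^{jt(u)+b''(u)}.$$
At most one pair $(j,e)$ contributes, and $|\widehat\eta(j)|=p^{-1/2}$. This proves (3.3).

*Case 2: $p=2$.* By Lemma 2.2, take $f:\mathbb F_2^{k-1}\to\{0,1\}$ whose mean $\alpha$ is as close as we wish to a prescribed number in $[\frac12,1)$, and with $|\widehat f(u)|\le\alpha/H_0$ for $u\ne0$. Put $F(z_0,z')=(-1)^{z_0}f(z')$. Then $\widehat F$ is supported on
$$\Lambda=\{(1,u):\widehat f(u)\ne0\}.$$

For $\lambda_0=(1,0)$, let $U_{\lambda_0}$ be a single point and $t_{\lambda_0}=0$. For every other $\lambda=(1,u)\in\Lambda$, take a partial function of height at most $\alpha/|\widehat f(u)|$ and size at least $(1-\delta)\alpha^2/\widehat f(u)^2$. For these $\lambda$, choose $v_\lambda$ with $\lambda_0\cdot v_\lambda=0$ as well as $\lambda\cdot v_\lambda=1$. Then $\lambda_0\cdot t(x)=0$. Since $\sum_u\widehat f(u)^2=\alpha$, we also have $\sigma\le1/((1-\delta)\alpha)$.

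Apply Lemma 3.2 and put $\pi(s,x)=\ell_{s,x}(\lambda_0)$. This map is affine in $x$. It is injective on $I\times X$ by part 2 of that lemma, because $U_{\lambda_0}$ is a point. The first coordinate of $z(s,x,y)$ is $z_0=\pi(s,x)\cdot y$. Define
$$J=\{(\pi(s,x),y):f(z'(s,x,y))=1\}\subseteq\mathbb F_2^L\times\mathbb F_2^L.$$
Then $|J|=\alpha2^L|I||X|\ge(1-\delta)^2(\alpha2^L)^2$. For $b,\xi\in\mathbb F_2^L$, inequality (3.2) gives
$$\Big|\sum_{(v,y)\in J}(-1)^{v\cdot y+b\cdot v+\xi\cdot y}\Big|=\Big|\sum_{s,x,y}F(z(s,x,y))(-1)^{b\cdot\pi(s,x)+\xi\cdot y}\Big|\le\alpha2^L.$$

This works for all large $L$. Finitely many choices of $f$ make the numbers $\alpha2^L$ meet $[(1-\delta)H,H]$ for every large $H$, which completes the proof. ∎

## 4. Nearly optimal codebooks based on flat partial functions

Let $A$ be $\mathbb F_p$, or $\mathbb Z_4$ when $p=2$. For a word $\mathbf a$ over $A$, put
$$\Theta(\mathbf a)=\sum_s e^{2\pi\mathrm i\,a_s/|A|}.$$
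We identify $\mathbf a\in\mathbb F_p^K$ with the unit vector $K^{-1/2}(\zeta^{a_s})_s$. Two words then have inner product $\Theta(\mathbf a-\mathbf a')/K$, and we call $\Theta(\mathbf a-\mathbf a')$ their *correlation*.

The Gray map sends $0,1,2,3$ to $00,01,11,10$. The binary images of two words $\mathbf a,\mathbf a'$ over $\mathbb Z_4$ have correlation $2\operatorname{Re}\Theta(\mathbf a-\mathbf a')$.

The next lemma lets us make small changes of length.

**Lemma 4.1.** *For $n\ge1$ and $r\ge0$, there is an $A$-linear map $\Phi:A^n\to A^r$ such that*
$$|\Theta(\Phi(u))|\le100p\sqrt r+p^{1+n/8}\qquad(u\ne0).$$

*Proof.* Write $r=\sum_ed_ep^e$ with $0\le d_e<p$, and split the coordinates into $d_e$ blocks of length $p^e$ for each $e$.

For $e\ge n/8$, consider the polynomials over $\mathbb F_{p^e}$, or over $\mathrm{GR}(4,e)$, whose exponents are among the first eight positive integers prime to $p$. They have degree at most $15$ and form a free $A$-module of rank $8e\ge n$. Embed $A^n$ in this module. Fill each block of length $p^e$ with the traces of the values of the polynomial, at all field elements or at their Teichmüller lifts. By Lemmas 2.1 and 2.4, such a block contributes at most $29p^{e/2}$. The total is at most $29(p-1)\sqrt r/(1-p^{-1/2})\le100p\sqrt r$.

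Fewer than $p^{1+n/8}$ coordinates remain, and we fill them with zeros. ∎

### 4.1. When $N$ is quadratic in $K$

**Theorem 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that every sufficiently large $K$ admits a $p$-ary codebook of length $K$ with at least $cK^2$ codewords and*
$$I_{\max}\le\frac{1+\varepsilon}{\sqrt K}.$$
*For odd $p$, it is a linear code over $\mathbb F_p$. For $p=2$ and even $K$, it is the Gray image of a linear code over $\mathbb Z_4$.*

*Proof.* Let $\delta$ be small in terms of $p$ and $\varepsilon$. Choose an integer $H_0\ge1/\delta$ such that Theorem 3.4 holds for all $H\ge H_0$. For each of the finitely many integers $H\in[H_0,pH_0]$, fix $(Y,J,w)$ as in that theorem.

*Case 1: $p$ is odd.* Choose $q=p^m$ with $H_0^2\le K/q<pH_0^2$, and put $H=\lfloor\sqrt{K/q}\rfloor$. For large $K$, we may regard $Y$ as an $\mathbb F_p$-subspace of $\mathbb F_q$. Lemma 2.1(3) then gives $j_0$ with $\eta(j_0+v)=w(v)$ for all $v\in J$. For $(a,b)\in\mathbb F_q^2$, define
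$$\mathbf a(a,b)=\Big(\operatorname{Tr}\big((j_0+v)(ax^2+bx)\big)\Big)_{v\in J,\ x\in\mathbb F_q}.$$
This is an $\mathbb F_p$-linear function of $(a,b)$. Its length $K_0=q|J|$ lies in $[(1-3\delta)K,K]$.

If $a=0$ and $b\ne0$, then $\Theta(\mathbf a(a,b))=0$. If $a\ne0$, put $\theta=-b^2/(4a)$. By Lemma 2.1(1),
$$\Theta(\mathbf a(a,b))=G\,\eta(a)\,\psi(j_0\theta)\sum_{v\in J}w(v)\psi(v\theta).$$
By (3.3), this has absolute value at most $\sqrt q\,H\le\sqrt K$.

Append $\Phi(a,b)$ from Lemma 4.1, with $n=2m$ and $r=K-K_0$. The word attached to each $(a,b)\ne(0,0)$ now has length $K$ and satisfies
$$|\Theta|\le\sqrt K+100p\sqrt{3\delta K}+pK^{1/4}\le(1+\varepsilon)\sqrt K.$$
In particular the words are distinct. There are $q^2\ge K^2/(pH_0^2)^2$ of them.

*Case 2: $p=2$.* Suppose first that $K$ is even. Choose $q=2^m$, with $m$ odd, such that $H_0^2\le K/(2q)<4H_0^2$. Put $H=\lfloor\sqrt{K/(2q)}\rfloor$. For large $K$, Lemma 2.3(2) lets us regard $Y$ as a subspace of $\mathbb F_q$ on which $\mathrm i^{-Q(v)}=w(v)$. For $\rho\in\mathcal R=\mathrm{GR}(4,m)$, define
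$$\mathbf a(\rho)=\Big(T\big(\rho\,(1+2[v])\,[x]\big)\Big)_{v\in J,\ x\in\mathbb F_q}.$$
This is $\mathbb Z_4$-linear in $\rho$. Its Gray image has length $K_0=2q|J|\in[(1-3\delta)K,K]$.

If $\rho=2[b]\ne0$, then $\Theta(\mathbf a(\rho))=|J|\sum_x(-1)^{\operatorname{Tr}(bx)}=0$. If $\rho=[a](1+2[\beta])$ is a unit, then $\rho(1+2[v])=[a](1+2[\beta+v])$. Lemma 2.3(1) and (2.1) give
$$\Theta(\mathbf a(\rho))=S\sum_{v\in J}\mathrm i^{-Q(\beta+v)}=S\,\mathrm i^{-Q(\beta)}\sum_{v\in J}w(v)(-1)^{\operatorname{Tr}(\beta v)}.$$
The last sum is real and has absolute value at most $H$. The factor before it has real part $\pm\sqrt{q/2}$. Hence
$$|2\operatorname{Re}\Theta(\mathbf a(\rho))|\le\sqrt{2q}\,H\le\sqrt K.$$

Append $\Phi(\rho)$, with $A=\mathbb Z_4$, $n=m$ and $r=(K-K_0)/2$, and take the Gray image. Correlations change by $O(\sqrt{\delta K}+K^{1/8})$, which is at most $\frac\varepsilon2\sqrt K$. There are $q^2\ge K^2/(8H_0^2)^2$ words.

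For odd $K$, use the code of length $K-1$ and append a zero. This changes each correlation by $1$. ∎

### 4.2. When $N$ is linear in $K$

If $N/K$ is bounded, then $I_W$ is smaller than $K^{-1/2}$ by a constant factor, so a separate argument is needed.

**Theorem 4.3.** *Fix $\varepsilon>0$ and $R>1+\varepsilon$. For all large $K$ and all $N$ with $(1+\varepsilon)K\le N\le RK$, there is a $p$-ary $(N,K)$ codebook with $I_{\max}\le(1+\varepsilon)I_W$.*

*Proof.* Call a square matrix *Hadamard* if its entries are $p$-th roots of unity and its rows are orthogonal. There is one of order $D_0=12$ if $p=2$, and one of order $D_0=2p$ if $p$ is odd [1]. Kronecker products give every order $D=D_0^r$. We shall select columns from a Hadamard matrix of order $N_0=Dp^{2L}$.

Let $\delta$ be small, and fix $H_0$ with $M(H')\ge(1-\delta)H'^2$ for $H'\ge H_0$. Fix $D$. Take $F:\mathbb F_p^k\to\{0,1\}$ from Lemma 2.2, with mean $\alpha$ close to a prescribed number in $(0,1)$. Put
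$$H=(1-\delta)^{-1}\sqrt{D\alpha(1-\alpha)}.$$
We may assume $|\widehat F(u)|\le\min(\delta H,H/H_0)$ for $u\ne0$.

The function $\widehat F$ is constant on the nonzero points of each line. Let $\Lambda$ contain one nonzero vector from each line on which this constant is nonzero. Choose $(U_\lambda,t_\lambda)$ of height at most $H/|\widehat F(\lambda)|$ and size at least $(1-\delta)H^2/|\widehat F(\lambda)|^2$. By Parseval's identity,
$$(p-1)\sigma\le\frac{\alpha(1-\alpha)}{(1-\delta)H^2}=\frac{1-\delta}D.$$
Lemma 3.2, with $\Gamma=\mathbb F_p^*$, therefore gives $|I||X|\ge Dp^L$ for large $L$.

We now attach a vector $z\in\mathbb F_p^k$ to each triple $(d,v,y)\in\{1,\dots,D\}\times\mathbb F_p^L\times\mathbb F_p^L$. By Lemma 2.5, for large $L$ we can pack the $D$ spaces $\{d\}\times\mathbb F_p^L$ with disjoint injective affine images of $X$, leaving at most $p^{L-k}/2$ points uncovered in total. At most $|I|$ images are used, so we can label them by distinct elements of $I$.

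- If $(d,v)$ is the image of $x$ in the copy labelled $s$, put $z=z(s,x,y)$.
- To the uncovered points $e=(d,v)$, assign linear injections $\ell_e:\mathbb F_p^k\to\mathbb F_p^L$ whose images meet pairwise in $0$. Lemma 2.5, applied to the set of lines in a $k$-dimensional subspace, provides enough of them. Define $z$ by $u\cdot z=\ell_e(u)\cdot y$.

Let $(\mathsf B_{d',d})$ be Hadamard of order $D$. The matrix with entry $\mathsf B_{d',d}\,\zeta^{b\cdot v-\xi\cdot y}$ in row $(d',b,\xi)$ and column $(d,v,y)$ is Hadamard of order $N_0$. Keep the columns with $F(z)=1$. For each $(d,v)$ the vector $z$ is equidistributed, so exactly $K_0=\alpha N_0$ columns are kept.

By orthogonality, two distinct rows have, on the kept columns, a correlation of the form
$$\sum_{d,v,y}(F(z)-\alpha)\,\zeta^{n_d+b\cdot v-\xi\cdot y},\qquad n_d\in\mathbb F_p.$$
By (3.2) applied to $F-\alpha$, the covered points $(d,v)$ contribute at most $p^LH$. For the uncovered points, expand $F-\alpha$ and sum over $y$. At most one pair $(e,u)$ with $u\ne0$ has $\ell_e(u)=\xi$, so they contribute at most $\delta p^LH$. Every correlation is thus at most
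$$\frac{1+\delta}{1-\delta}\sqrt{K_0(1-\alpha)}$$
in absolute value.

The number $\log_pD_0$ is irrational, and $K/N$ stays in a compact subset of $(0,1)$. Hence finitely many choices of $D$ and $F$ allow us to arrange, for all large $K$, that
$$N\le N_0\le(1+\delta)N,\qquad(1-\delta)K\le K_0\le K.$$
Then $1-\alpha\le1-K/N+2\delta$. Keep $N$ rows and label them by distinct vectors $u\in\mathbb F_p^n$, where $n=\lceil\log_pN\rceil$. Append $\Phi(u)$ from Lemma 4.1, with $r=K-K_0$. The resulting codebook satisfies
$$\sqrt K\,I_{\max}\le\frac{1+\delta}{1-\delta}\sqrt{1-K/N+2\delta}+100p\sqrt\delta+o(1).$$
Since $\sqrt K\,I_W\ge\sqrt{1-K/N}\ge\sqrt{\varepsilon/(1+\varepsilon)}$, a small enough $\delta$ proves the theorem. ∎

*Proof of Theorem 1.4.* Choose $R>1+\varepsilon$ with $(1+\varepsilon)\sqrt{1-1/R}\ge1+\varepsilon/2$. If $N\le RK$, use Theorem 4.3. If $N>RK$, then $I_W\ge\sqrt{(1-1/R)/K}$, and any $N$ codewords from Theorem 4.2, applied with $\varepsilon/2$, will do. The hypothesis forces $K\ge1/c$, so decreasing $c$ makes $K$ large enough for both theorems. ∎

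### 4.3. Binary codes and sharpness

A binary code is *self-complementary* if it is closed under adding the all-one word. Let $B(n,\rho)$ be the largest size of such a code of length $n$ and minimum distance at least $n/2-\rho\sqrt n$.

**Corollary 4.4.** *As $n\to\infty$ through all integers,*
$$B(n,\rho)\sim\frac{2n}{1-4\rho^2}\quad\text{if }0<\rho<\tfrac12,\qquad B(n,\rho)\asymp n^2\quad\text{if }\tfrac12<\rho<\tfrac{\sqrt3}2.$$

*Proof.* Choose one word from each complementary pair. This turns such a code of size $2N$ into a binary $(N,n)$ codebook with $I_{\max}\le2\rho/\sqrt n$, and the process can be reversed.

For $\rho<\frac12$, Lemma 1.1 gives $N\le n/(1-4\rho^2)$, which is the asymptotic Grey–Rankin bound [7]. Theorem 1.4 gives $N=\lfloor n/(1-4\rho'^2)\rfloor$ for any fixed $\rho'\in(0,\rho)$ and all large $n$.

For $\frac12<\rho<\frac{\sqrt3}2$, Lemma 1.2 gives $N\le(1+o(1))n^2/(3-4\rho^2)$, and Theorem 4.2 gives the lower bound. ∎

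The last result shows that, for linear codes, the constant $c$ must tend to zero with $\varepsilon$.

**Theorem 4.5.** *Suppose that a sequence of linear codes over $\mathbb F_p$ is nearly optimal and that $K^2/N\to\lambda\in(0,\infty)$. Then $\lambda$ is an integer.*

*Proof.* Write the codewords as $\mathbf a(u)=(u\cdot x_1,\dots,u\cdot x_K)$ with $u\in\mathbb F_p^n$ and $N=p^n$. Let $r(x)$ count the ordered pairs $s\ne s'$ with $x_s-x_{s'}=x$. Put
$$d(u)=\sum_xr(x)\zeta^{u\cdot x}=|\Theta(\mathbf a(u))|^2-K.$$
For $u\ne0$ we have $-K\le d(u)\le o(K)$ uniformly. Also
$$\sum_{u\ne0}d(u)=Nr(0)-K(K-1)\ge-K^2.$$
Hence $\sum_{u\ne0}|d(u)|=o(NK)$, and Parseval's identity gives
$$\sum_x\Big(r(x)-\frac{K(K-1)}N\Big)^2=\frac1N\sum_{u\ne0}d(u)^2=o(K^2)=o(N).$$
So some integer $r(x)$ is within $o(1)$ of $\lambda$. ∎

**Remark 4.6.** Suppose that, for a fixed $c>0$, nearly optimal linear codes of size at least $cK^2$ existed in every large length $K$. Take a noninteger $\lambda>1/c$, put $K=\lceil\sqrt{\lambda p^n}\rceil$, and pass to a subcode of size $p^n$. This contradicts Theorem 4.5.

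## 5. Conclusions and remarks

The results of this paper are as follows.

- Partial functions with asymptotically flat spectra exist at every large height (Theorem 3.3). In characteristic two, the signs may be prescribed by a quadratic form (Theorem 3.4).
- Over the $p$-th roots of unity, every large length admits a codebook of quadratic size within a factor $1+\varepsilon$ of the Welch bound (Theorem 4.2).
- Every sequence of parameters with $\liminf N/K>1$ and $N=o(K^2)$ is realized by nearly optimal $p$-ary codebooks, and in particular by binary ones (Theorem 1.4).

These results are asymptotic, and the constant $c$ given by the proof is extremely small. In Theorem 4.2 the only nonexplicit ingredient is a finite list of sets $J$ depending on $p$ and $\varepsilon$. Once that list is fixed, the codes can be constructed in time polynomial in $K$.

Several cases remain open. We do not treat $N/K\to1$. For general lengths we do not know whether nonlinear codebooks can be nearly optimal when $N/K^2$ tends to a positive limit. We also do not know whether Theorem 4.2 holds for binary *linear* codes, where the Gold codes [6] reach quadratic size with a loss of $\sqrt2$.
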